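\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Limits of Admission Control for Stable Polygamy in Spectrum Access with Channel Reuse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The stable polygamy problem (SPP) of Ben Ami and Cohen assigns channels to $L$ cells so that interfering cells use different channels and the assignment is stable with respect to the preferences of both sides. Under preference ranking, a stable polygamy need not exist. We ask how much of the network can be kept if a controller may refuse admission to cells, with full knowledge of the graph and the preferences.

We show that on general interference graphs the worst-case loss is polynomial. For every large $L$ we construct an instance, with fewer channels than cells, in which no subnetwork of more than $L^{7/8}\log^4L$ cells has a stable polygamy. Thus no method can guarantee stability for a constant fraction of the cells. The same barrier holds computationally when the whole network is solvable: for fixed $\epsilon>0$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm always finds a stable polygamy on more than $L^{7/8+\epsilon}$ cells of such a network.

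Conversely, we prove by a nonconstructive argument that every instance has a solvable subnetwork of at least $L/(5\alpha+1)$ cells, where $\alpha$ is the independence number of the graph, and hence one of at least $\sqrt{L/6}$ cells. The exact worst-case exponent, between $1/2$ and $7/8$, remains open.
\end{abstract}

\begin{IEEEkeywords}
Spectrum access, stable matching, interference graph, channel reuse, admission control, impossibility results.
\end{IEEEkeywords}

\section{Introduction}

Channel reuse lets a wireless network serve many more cells than it has channels. It also changes the matching problem behind channel allocation. When each channel serves one cell, the theorem of Gale and Shapley \cite{gale} provides a stable allocation for all preferences, and such allocations have been used for spectrum access \cite{leshem}. When a channel may serve any set of non-interfering cells, this guarantee is lost.

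\subsection{Restoring Stability by Admission Control}

Ben Ami and Cohen \cite{spp} formulated allocation with reuse as the stable polygamy problem (SPP). They solved it on every graph when the two sides share a common utility. For separate preference rankings, they showed that their Re-Propose and Reject (RP\&R) algorithm succeeds on empty graphs, complete graphs, and disjoint unions of complete graphs. They also gave an instance with five cells and two channels that has no stable polygamy.

A natural response to an unsolvable instance is to admit only some of the cells. In the stable roommates problem this works well. Tan showed that it suffices to remove one agent from each of a family of disjoint odd cycles \cite{tan}, so at least two thirds of the agents can always be kept. One may therefore hope to extend the existence results of \cite{spp} to all graphs at the price of a constant fraction of the cells.

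The results of \cite{spp} leave this question wide open. Disjoint copies of the five-cell example force the removal of one fifth of the cells. On the other side, the results for empty and complete graphs, together with Ramsey's theorem, guarantee about $\frac12\log L$ admitted cells. We know of no better bounds in either direction.

\subsection{Main Results}

All results concern the SPP with strict and complete preference rankings on general interference graphs. Logarithms are to base two.

\noindent\textbf{1) Networks without large solvable subnetworks:}
For every large $L$ there is an instance with $L$ cells and fewer than $L^{4/5}$ channels in which every solvable subnetwork has at most $L^{7/8}\log^4L$ cells (Theorem~\ref{thm:main}). The obstruction is not a shortage of channels, since all cells of this instance can be served without interference. The phenomenon also appears under weak and under strong interference. For small $\epsilon$, there are arbitrarily large networks that must lose a $1-\epsilon$ fraction of their cells although the maximum degree, or alternatively the independence number, is at most $\epsilon^{-9}$ (Corollary~\ref{cor:regimes}).

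\noindent\textbf{2) A computational barrier in solvable networks:}
Fix $\epsilon\in(0,1/8)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm distinguishes solvable instances from instances whose solvable subnetworks all have at most $L^{7/8+\epsilon}$ cells (Theorem~\ref{thm:hard}). Under this assumption, no efficient combination of RP\&R with an admission rule can guarantee a constant fraction, even when a stable polygamy of the entire network exists.

\noindent\textbf{3) A polynomial guarantee on every graph:}
Every instance has a solvable subnetwork of at least $L/(5\alpha+1)$ cells, where $\alpha$ is the independence number, and hence one of at least $\sqrt{L/6}$ cells (Theorem~\ref{thm:positive}). The exponent in the first result therefore cannot be lowered below $1/2$. The proof uses a fixed point and does not give an efficient algorithm.

The difficulty in the first result is that solvability is not inherited by subnetworks. A set of cells that contains an unsolvable instance may itself be solvable, because the other cells change which channels are available. Moreover, a cell that obtains a good channel no longer takes part in conflicts over worse ones. We deal with this by building a two-channel network in which every repair removes far more cells than it serves. Each cell is then placed in many copies of this network. Few cells are served by any one copy, so the remaining cells go on to the next, and the removals accumulate.

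\subsection{Other Related Work}

Deleting agents to obtain stability has been studied for the marriage and roommates problems, mainly as a computational question \cite{tan,berczi,chen}. Ostrovsky and Rosenbaum \cite{ostrovsky} proved that the largest stable submatching in three-dimensional matching is hard to approximate within some constant. Nguyen and Vohra \cite{nguyen} and Cs\'aji \cite{csaji} restore stability in markets with complementarities by small changes of capacities. These models have no interference graph. The common-utility SPP has been studied with unknown rates in \cite{learning}. Koana, Oh and Yoneda \cite{koana} study colorings that are stable against cyclic exchanges, where only the vertices have preferences.

We use several known ideas. Stable polygamies are kernels of a digraph on cell--channel pairs, and our basic conflict is the classical odd-cycle obstruction to kernels (see \cite{kernels}). Placing random copies of a fixed structure on the lines of a finite geometry is a technique from Ramsey theory \cite{dudek,mattheus}. Theorem~\ref{thm:positive} first finds a fractional solution and then rounds it, as in \cite{nguyen}. Its thresholds resemble market-clearing cutoffs \cite{azevedo}, and its rounding uses the inductive argument behind the local lemma \cite{lll}. Apart from Brouwer's fixed-point theorem and the NP-completeness of satisfiability, the proofs of the theorems are self-contained.

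\section{System Model and Problem Formulation}

\subsection{The SPP with Preference Ranking}

An instance consists of a set $\mathcal L$ of $L$ cells, a set $\mathcal S$ of $S\ge1$ real channels, and an undirected interference graph $G$ on $\mathcal L$. Each cell strictly ranks the channels, and each channel strictly ranks the cells. There is also a virtual channel $V$, not counted in $S$, which every cell ranks last and which stands for being unserved.

An assignment $\phi:\mathcal L\to\mathcal S\cup\{V\}$ is \emph{harmonious} if no two neighbors hold the same real channel. A cell $\ell$ is \emph{barred} from $s\in\mathcal S$ if $s$ is held by a neighbor of $\ell$ that $s$ ranks above $\ell$. In the terminology of \cite{spp}, $s$ is then not socially available to $\ell$.

\begin{definition}[Stable polygamy \cite{spp}]
A harmonious assignment $\phi$ is a stable polygamy if every cell $\ell$ is barred from every channel that it prefers to $\phi(\ell)$.
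\end{definition}

\subsection{Formulation of the Admission Problem}

\begin{definition}[Solvable subnetwork]
A set $W\subseteq\mathcal L$ is a solvable subnetwork if the instance obtained by deleting all cells outside $W$ has a stable polygamy. The largest size of such a set is denoted by $\sigma$.
\end{definition}

All channels remain in use, and a deleted cell neither transmits nor objects to the allocation. An admitted cell may be assigned to $V$, provided that it is barred from every real channel. Upper bounds on $\sigma$ therefore also bound the number of cells that are served.

\subsection{Partial Preference Lists}

It is convenient to construct \emph{list instances}. In a list instance, each cell ranks only some channels and may hold only one of them or $V$. Each channel ranks the cells that list it. Stability is defined as before, with respect to the listed channels.

\begin{lemma}\label{lem:complete}
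Suppose that the graph of a list instance has a proper coloring with $\chi$ colors. By adding $\chi$ channels, one obtains an instance with complete rankings and the same solvable subnetworks.
\end{lemma}

\begin{proof}
For each color, add a fallback channel that ranks the cells of that color above all others. Each cell ranks its original list first, then the fallback channel of its color, and then the remaining channels in any order. Extend the rankings of the original channels arbitrarily.

A cell is never barred from its own fallback channel, because all cells ranked above it there have its color. Hence, in a stable polygamy of any subnetwork, every cell holds an originally listed channel or its own fallback channel. Replacing the fallback channels by $V$ gives a stable polygamy of the list instance. Conversely, in a stable polygamy of the list instance, moving each cell from $V$ to its fallback channel preserves harmony and stability.
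\end{proof}

\section{Networks Without Large Solvable Subnetworks}
\label{sec:main}

\subsection{A Two-Channel Network That Is Costly to Repair}

Let $K\ge16$ be a power of two and let $r=K\log K$. Define
\[
x_j=K\,2^{\lfloor (j-1)/K\rfloor},\qquad 1\le j\le r .
\]
Then $K\le x_j\le K^2/2$ and $\sum_jx_j=K^3-K^2$. Summing over the complete runs of $K$ equal terms that precede $x_j$ gives
\begin{equation}\label{eq:growth}
Kx_j\le K^2+\sum_{i<j}x_i .
\end{equation}

The list instance $\Gamma$ has two channels, $A$ and $B$. Its cells are divided into the following \emph{groups}, where $1\le j\le r$.

\begin{center}
\begin{tabular}{llll}
\toprule
Group & Size & Induced graph & List\\
\midrule
$X_j$ & $x_j$ & empty & $B\succ A$\\
$Y$ & $K^2$ & empty & $A\succ B$\\
$P_j$, $Q_j$, $T$ & $K^3$ each & complete & $A$\\
$R$ & $K^4$ & complete & $A$\\
$Z$ & at least $K^4$ & complete & $B$\\
\bottomrule
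\end{tabular}
\end{center}

Write $X=X_1\cup\dots\cup X_r$. The following pairs of sets are joined by all possible edges:
\begin{gather*}
(X_j,P_j),\quad (P_j,Q_j),\quad (Q_j,X_i)\ \text{ for } i>j,\\
(X,R),\quad (R,T),\quad (T,Y),\quad (Y,Z),\quad (Z,X).
\end{gather*}
There are no other edges between groups. The channels rank the groups in the following order, best first, with any order inside a group:
\begin{align*}
A:&\quad X_1,P_1,Q_1,\ \dots,\ X_r,P_r,Q_r,\ R,\ T,\ Y;\\
B:&\quad Y,\ Z,\ X_1,\dots,X_r .
\end{align*}
With $|Z|=K^4$, the instance has $2K^4\log K+2K^4+2K^3\le3K^4\log K$ cells. Enlarging $Z$ gives any larger size.

The groups $X,R,T,Y,Z$ form a cycle of conflicts that rules out stability. The cycle can be broken by deleting $Y$, but then the groups $P_j,Q_j$ ensure that only a small part of $X$ is served. It can be broken by deleting $X$, but $Y$ is much smaller than $X$. The next lemma shows that no other repair does better.

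\begin{lemma}\label{lem:gadget}
Consider a stable polygamy of a subnetwork $W$ of $\Gamma$. Let $d$ be the total size of the groups disjoint from $W$, and let $h$ be the number of cells that hold $A$ or $B$. Then
\[
d\ge K^2\qquad\text{and}\qquad h\le \frac{4\log K}{K}\,d .
\]
\end{lemma}

\begin{proof}
Call a group \emph{present} if it meets $W$, and \emph{absent} otherwise. Call it \emph{active} if one of its cells holds a real channel.

Each complete group lists a single channel. If the group is present, then it is active exactly when no higher-ranked group joined to it has a cell on that channel. One direction follows from harmony. For the other, the best admitted cell of the group is not barred, so it holds the channel. We use this rule throughout.

Let $h_0$ be the number of cells of $X\cup Y$ on real channels. We show that $d\ge K^2$ and $h_0\le4d/K$. This suffices, since the $2r+3$ complete groups serve at most one cell each, and so
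\[
h\le \frac{4d}{K}+3K\log K\le\frac{4+3\log K}{K}\,d\le\frac{4\log K}{K}\,d .
\]

If $R$ or $Z$ is absent, then $d\ge K^4$ and $h_0\le|X|+|Y|=K^3\le d/K$. Assume from now on that both are present.

We claim that $Z$ is active. Otherwise, some cell of $Y$ holds $B$. That cell prefers $A$ and must be barred from it, so $T$ is active. Then $R$ is inactive, so some cell of $X$ holds $A$. That cell prefers $B$ and must be barred from it, so $Z$ is active, a contradiction. It follows that no cell of $X\cup Y$ holds $B$, and that every admitted cell of $X$ is barred from $B$.

Suppose that $X_j$ is active and $Q_j$ is present. Then $P_j$ is inactive, $Q_j$ is active, and every $X_i$ with $i>j$ is inactive. Thus, if $\nu$ of the groups $Q_j$ are absent, at most $\nu+1$ of the groups $X_j$ are active. Two cases remain.

\emph{Case 1: some complete group is absent, or all $X_j$ are absent.} Here $d\ge K^3/2$ and $d\ge\nu K^3$. Hence
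\[
h_0\le(\nu+1)\frac{K^2}{2}+K^2\le\frac{d}{2K}+\frac{3d}{K}\le\frac{4d}{K}.
\]

\emph{Case 2: all complete groups are present, and so is some $X_j$.} Take the least such $j$. For $i<j$, the group $P_i$ is active, so $Q_i$ is inactive. The admitted cells of $X_j$ are therefore not barred from $A$, and they hold it. Then $R$ is inactive and $T$ is active, so no cell of $Y$ holds $A$. A cell of $Y$ is never barred from $B$, so an admitted cell of $Y$ would hold $B$. We have excluded this, and therefore $Y$ is absent. By \eqref{eq:growth},
\[
d\ge K^2+\sum_{i<j}x_i\ge Kx_j .
\]
Since $\nu=0$, the only active group in $X\cup Y$ is $X_j$. Thus $h_0\le x_j\le d/K$.
\end{proof}

\subsection{Placing the Copies on Lines}

We place copies of $\Gamma$ on lines of the plane $\mathbb F_q^2$. Two lines share at most one point, so the copies never make conflicting demands on a pair of cells.

Let $K$ and $q$ be powers of two with $K^4\le q\le K^6$, and set
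\[
\Lambda=\log(q^2),\qquad k=\frac{160\Lambda^2q^2}{K},\qquad N=\frac{2k}{K}+1 .
\]
These are integers. For large $K$ we have $k\le q^2$ and $N\le3k/K\le q^2/2$.

Fix a set of $q$ elements that is divided into groups of size at least $K$. Choose a uniformly random sequence of $N$ distinct nonvertical lines. For each line, independently choose a uniformly random bijection from the $q$ elements to its points. We call the image of a group on a line a \emph{block}. Blocks on different lines are counted separately.

\begin{lemma}\label{lem:lines}
For all sufficiently large $K$, the following holds with probability at least $9/10$. For every set $U$ of $k$ points, the blocks disjoint from $U$ have total size at most $2kK$.
\end{lemma}

\begin{proof}
Put $b=20q\Lambda$. We first show that, with probability tending to one, any $b$ of the chosen lines leave fewer than $k/2$ points uncovered.

Let $U'$ be a set of at least $k/2$ points. A uniformly random nonvertical line contains a given point with probability $1/q$, and two given points with probability at most $1/q^2$. The size of its intersection with $U'$ thus has mean $|U'|/q$ and variance at most $|U'|/q$. By Chebyshev's inequality, it is smaller than $|U'|/(2q)$ with probability at most $8q/k$. Excluding up to $q^2/2$ lines from the choice at most doubles this probability, and $16q/k\le K/q$.

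Fix $b$ of the $N$ indices and reveal their lines one at a time. Call a line \emph{poor} if at least $k/2$ points are uncovered before it is revealed and it covers less than a $1/(2q)$ fraction of them. Given the earlier lines, each line is poor with probability at most $K/q$. We have
\[
q^2\Bigl(1-\frac1{2q}\Bigr)^{b/10}\le q^2e^{-\Lambda}\le1 .
\]
So at least $k/2$ points can remain uncovered only if at least $0.9b$ lines are poor. This has probability at most $2^b(K/q)^{0.9b}$. There are at most $(eN/b)^b$ sets of indices, and $N/b\le24\Lambda q/K^2$. The total failure probability is therefore at most
\[
\bigl(48e\Lambda\,q^{0.1}K^{-1.1}\bigr)^b\le\bigl(48e\Lambda K^{-1/2}\bigr)^b .
\]
This tends to zero, because $\Lambda\le12\log K$.

Now fix lines with this covering property, and fix a set $U$ of $k$ points. Call a chosen line \emph{thin} if it contains at most $k/(2b)$ points of $U$. There are fewer than $b$ thin lines, since $b$ of them would leave at least $k/2$ points of $U$ uncovered. The blocks on thin lines have total size at most $bq\le kK$.

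On every other chosen line, $U$ has density greater than $k/(2bq)=4\Lambda/K$. Groups of total size $w$ are mapped to a uniformly random $w$-subset of the line, which misses $U$ with probability at most $e^{-4\Lambda w/K}$. Let $F$ be a family of pairs, each consisting of a group and a line that is not thin, and let $w(F)$ be the total size of the corresponding blocks. By independence, all these blocks miss $U$ with probability at most $e^{-4\Lambda w(F)/K}$. There are at most $Nq\le q^4$ blocks, each of size at least $K$. Hence
\begin{align*}
\sum_{F:\,w(F)>kK}e^{-4\Lambda w(F)/K}
&\le e^{-2\Lambda k}\sum_Fe^{-2\Lambda w(F)/K}\\
&\le e^{-2\Lambda k}\bigl(1+e^{-2\Lambda}\bigr)^{q^4}\\
&\le e^{1-2\Lambda k}.
\end{align*}
There are at most $q^{2k}\le e^{\Lambda k}$ choices of $U$. So, except with probability $e^{1-\Lambda k}$, for every $U$ the blocks that miss $U$ on lines that are not thin have total size at most $kK$. Adding the thin lines proves the lemma.
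\end{proof}

The next lemma adds up the costs of repairing the copies. We number the chosen lines $1,\dots,N$.

\begin{lemma}\label{lem:account}
Assume the conclusion of Lemma~\ref{lem:lines}. Let $W_1\supseteq\dots\supseteq W_{N+1}$ be sets of points, and let $d_g$ be the total size of the blocks on line $g$ that are disjoint from $W_g$. Suppose that for every $g\le N$,
\begin{equation}\label{eq:local}
d_g\ge K^2,\qquad |W_g\setminus W_{g+1}|\le\frac{5\log K}{K}\,d_g .
\end{equation}
Then $|W_1|\le11k\log K$.
\end{lemma}

\begin{proof}
We may assume that $|W_1|\ge k$. Let $t\le N$ be the largest index with $|W_t|\ge k$, and choose $U\subseteq W_t$ of size $k$. For $g\le t$, a block disjoint from $W_g$ is disjoint from $U$. Thus $\sum_{g\le t}d_g\le2kK$.

The first inequality in \eqref{eq:local} gives $t\le2k/K<N$, and so $|W_{t+1}|<k$. The second gives
\[
|W_1|\le|W_{t+1}|+\frac{5\log K}{K}\sum_{g\le t}d_g\le k+10k\log K .\qedhere
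\]
\end{proof}

\subsection{The Bound on Admission}

\begin{theorem}\label{thm:main}
For every sufficiently large $L$, there is an SPP instance with $L$ cells, fewer than $L^{4/5}$ channels, and complete strict rankings, such that
\[
\sigma\le L^{7/8}\log^4L .
\]
\end{theorem}

\begin{proof}
Let $q$ be the least power of two with $q^2\ge L$. Let $K$ be the largest power of two with $3K^4\log K\le q$. Then $K=\Theta((q/\log q)^{1/4})$, and $K^4\le q\le K^6$ for large $L$. Enlarge $Z$ so that $\Gamma$ has exactly $q$ cells, and fix lines and bijections that satisfy the conclusion of Lemma~\ref{lem:lines}.

We define a list instance whose cells are the $q^2$ points. Line $g$ carries a copy $\Gamma_g$ of $\Gamma$, with its own channels $A_g$ and $B_g$. Two points are neighbors if they are neighbors in some copy. Since two points lie on at most one line, the graph induced on line $g$ is exactly the graph of $\Gamma_g$. The list of a point is the concatenation of its lists in the copies that contain it, in increasing order of $g$.

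Let $\phi$ be a stable polygamy of a subnetwork $W$. For $1\le g\le N+1$, let $W_g$ consist of the cells of $W$ that hold no channel of $\Gamma_1,\dots,\Gamma_{g-1}$. On the cells of $W_g$ that lie on line $g$, keep the assignments to $A_g$ and $B_g$, and replace all others by $V$.

This is a stable polygamy of a subnetwork of $\Gamma_g$. Indeed, all holders of $A_g$ and $B_g$ belong to this subnetwork. A cell whose assignment was replaced holds $V$ or a channel of a later copy under $\phi$. It therefore prefers each channel that it lists in $\Gamma_g$, and is barred from it. A cell that holds $A_g$ or $B_g$ remains barred from the other channel if it prefers that channel.

The cells served in $\Gamma_g$ are exactly $W_g\setminus W_{g+1}$, so Lemma~\ref{lem:gadget} gives \eqref{eq:local}. By Lemma~\ref{lem:account},
\[
|W|\le11k\log K=O\bigl(q^{7/4}\log^{13/4}q\bigr).
\]
Since $q^2<4L$, this is at most $L^{7/8}\log^4L$ for large $L$.

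Keep any $L$ of the points. This creates no new solvable subnetworks. The vertical lines are independent sets, so they form a proper coloring with at most $q$ colors. Lemma~\ref{lem:complete} makes the rankings complete, using a total of at most
\[
2N+q=O\bigl(L^{3/4}\log^{5/2}L\bigr)
\]
channels.
\end{proof}

\begin{remark}
\textnormal{In this instance, assigning every cell to its fallback channel serves the whole network without interference. The loss is caused by the stability requirement alone.}
\end{remark}

The empty and complete graphs of \cite{spp} are the graphs of maximum degree zero and of independence number one. The guaranteed fraction of admitted cells decays polynomially as either condition is relaxed.

\begin{corollary}[Weak and strong interference]\label{cor:regimes}
For every sufficiently small $\epsilon>0$, there are instances with arbitrarily large $L$ and $\sigma\le\epsilon L$ of each of the following kinds:
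\begin{enumerate}
\item the maximum degree and the number of channels are at most $\epsilon^{-9}$;
\item the independence number is at most $\epsilon^{-9}$, and $S<L$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $L_0=\lfloor\epsilon^{-9}\rfloor$ cells. For small $\epsilon$, its bound is at most $\epsilon L_0$.

For the first kind, take disjoint copies that share the same channels. Each channel ranks the cells within each copy in their original order. For the second kind, take copies of the list instance with separate channels, and join every two cells from different copies. Such cells list no common channel, so the new edges do not affect stability. An independent set now lies within one copy. Apply Lemma~\ref{lem:complete} with separate colors for each copy.

In both cases, a solvable subnetwork meets each copy in a solvable subnetwork of that copy.
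\end{proof}

\begin{remark}
\textnormal{Geometry can prevent this loss. Suppose that cells are points in the Euclidean plane that interfere exactly when their distance is at most one. Tile the plane with squares of side $2/3$, and divide the squares into nine classes by their coordinates modulo three. The cells in one class induce a disjoint union of complete graphs, which is solvable \cite{spp}. Thus $\sigma\ge L/9$ for these networks.}
\end{remark}

\section{Computational Complexity of Admission in Solvable Networks}

The instances of Section~\ref{sec:main} are unsolvable. We now add a mechanism that switches off every copy of $\Gamma$ if a given formula is satisfiable, and leaves the bound intact otherwise.

\begin{theorem}\label{thm:hard}
Fix $\epsilon\in(0,1/8)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm distinguishes SPP instances with $\sigma=L$ from those with $\sigma\le L^{7/8+\epsilon}$. This holds for complete strict rankings and $S<L$.
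\end{theorem}

\begin{proof}
Let $\Phi$ be a formula in conjunctive normal form with $n$ variables and $m$ clauses. Fix $\delta\in(0,1)$ with $1-1/(8+2\delta)<7/8+\epsilon$. Let $K$ be the least power of two that exceeds both $(n+m)^{1/\delta}$ and a sufficiently large constant.

\emph{Construction.} For each clause, add to $\Gamma$ a complete group $C_j$ of $K^4$ cells that list only $B$. Let $q$ be the least power of two that is at least $3K^4\log K+mK^4$, and enlarge $Z$ so that the groups have $q$ cells in total. Then $K^4\le q=O(K^{4+\delta})$, so $q\le K^6$. Place $N$ copies on random lines as in Lemma~\ref{lem:lines}, and concatenate the lists as before.

Each copy also receives $2n+1$ private cells, which are not points of the plane, and $n$ private channels $E_1,\dots,E_n$. The private cells are a cell $u$, which lists only $B$, and two literal cells for each variable, with lists
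\[
p_i:\ B\succ E_i,\qquad \bar p_i:\ E_i\succ B .
\]
Join $p_i$ to $\bar p_i$. Join each literal cell to the groups of the clauses that contain its literal. Join $u$ to all clause groups and to $X$, $Y$ and $Z$. Channel $E_i$ ranks $p_i$ above $\bar p_i$, and the ranking of $B$ becomes
\[
\bar p_1,p_1,\dots,\bar p_n,p_n,\ C_1,\dots,C_m,\ u,\ Y,\ Z,\ X_1,\dots,X_r .
\]

There are $N(2n+1)\le9k$ private cells in all, so $q^2\le L\le2q^2$. Apply Lemma~\ref{lem:complete}, using the vertical lines and one more color for each private cell. The resulting number of channels is $O(k)<L$. The construction takes randomized polynomial time. By Lemma~\ref{lem:complete}, it suffices to analyze the list instance.

\emph{Satisfiable formulas.} Fix a satisfying assignment. In every copy, give $B$ to $u$ and to the cells of the true literals, and give $E_i$ to the cell of the false literal of variable $i$. If variable $i$ is true, both literal cells have their first choices. If it is false, each bars the other from its first choice. Every point that lists $B$ is barred from it, either by a true literal or by $u$.

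Now take $g=1,\dots,N$ in order. Scan the unassigned points that list $A_g$, in the order of its ranking, and give $A_g$ to each point that has no neighbor holding it. Any such point that remains unassigned is barred from $A_g$. Since the lists are ordered by $g$, the result is a stable polygamy of the whole network. Thus $\sigma=L$ for every outcome of the random choices.

\emph{Unsatisfiable formulas.} Assume the conclusion of Lemma~\ref{lem:lines}, and consider a stable polygamy of a subnetwork. Define $W_g$ as in the proof of Theorem~\ref{thm:main}, counting only points of the plane. As in that proof, we obtain a stable polygamy on the points of $W_g$ on line $g$ together with the admitted private cells of copy $g$. We verify \eqref{eq:local} for this copy.

If a clause group is absent, then $d_g\ge K^4$. The copy serves at most $K^3+2r+3+m\le2K^3$ points, so \eqref{eq:local} holds.

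Suppose that all clause groups are present. The literal cells that hold $B$ contain no complementary pair. Since $\Phi$ is unsatisfiable, some clause has none of its literal cells on $B$. The best admitted cell of its group is not barred, so it holds $B$. Hence $u$ does not hold $B$. The original groups of $\Gamma$ have no other new neighbor, so the assignment on them is a stable polygamy of a subnetwork of $\Gamma$. Lemma~\ref{lem:gadget} gives $d_g\ge K^2$. The clause groups serve at most $m\le K\le d_g/K$ further points, so \eqref{eq:local} holds again.

By Lemma~\ref{lem:account},
\[
\sigma\le11k\log K+9k=O\bigl(L^{1-1/(8+2\delta)}\log^3L\bigr),
\]
which is at most $L^{7/8+\epsilon}$ for large $K$. This happens with probability at least $9/10$. A distinguishing algorithm would therefore decide satisfiability with bounded error in randomized polynomial time.
\end{proof}

\begin{remark}
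\textnormal{Stability can be checked in polynomial time. So, under the same assumption, no polynomial-time algorithm returns a stable polygamy on more than $L^{7/8+\epsilon}$ cells of every solvable network.}
\end{remark}

\section{An Admission Guarantee for General Interference Graphs}

We now show that a polynomial number of cells can always be admitted. The idea is to let each channel choose its cells independently of the other channels. Cells in high demand are made selective enough that they are rarely chosen. We can then find choices that do not overlap, and delete the selective cells that were not chosen.

\begin{theorem}\label{thm:positive}
Every SPP instance with $L$ cells, $S$ channels and independence number $\alpha$ satisfies
\[
\sigma\ge\max\Bigl\{\alpha,\ \frac{L}{5\alpha+1},\ L-4S\alpha^2\Bigr\}.
\]
In particular, $\sigma\ge\sqrt{L/6}$.
\end{theorem}

\begin{proof}
An independent set is solvable, since each of its cells can take its first choice. Thus $\sigma\ge\alpha$. For the other bounds, set $\eta=1/(4\alpha)$.

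\emph{Step 1: thresholds.} Let $\theta\in[0,S]^{\mathcal L}$. Declare cell $\ell$ \emph{willing} for its $j$-th ranked channel with probability
\[
\min\{1,\max\{0,\theta_\ell-j+1\}\},
\]
independently for all cell--channel pairs. Each channel $s$ scans the cells in the order of its ranking, and takes every willing cell that has no neighbor already taken. Let $I_s$ be the set that it takes. These random sets are mutually independent, and $|I_s|\le\alpha$.

The load $\lambda_\ell(\theta)=\sum_s\Pr[\ell\in I_s]$ is continuous in $\theta$. By Brouwer's theorem, the map of $[0,S]^{\mathcal L}$ to itself given by
\[
\theta_\ell\mapsto\min\{S,\max\{0,\theta_\ell+\eta-\lambda_\ell(\theta)\}\}
\]
has a fixed point. Fix one. If $\lambda_\ell>\eta$, then $\theta_\ell=0$, which gives $\lambda_\ell=0$, a contradiction. Thus $\lambda_\ell\le\eta$ for all $\ell$. Let $D=\{\ell:\theta_\ell<S\}$. For $\ell\in D$, the fixed-point condition also gives $\lambda_\ell\ge\eta$. Hence
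\begin{equation}\label{eq:load}
\eta|D|\le\sum_\ell\lambda_\ell=\sum_s\mathbb E|I_s| .
\end{equation}

\emph{Step 2: disjoint choices.} For $\mathcal T\subseteq\mathcal S$, let $z(\mathcal T)$ be the probability that the sets $I_s$, $s\in\mathcal T$, are pairwise disjoint. For every channel $s$,
\[
\sum_{s'\ne s}\Pr[I_s\cap I_{s'}\ne\emptyset]\le\sum_\ell\Pr[\ell\in I_s]\,\lambda_\ell\le\alpha\eta=\frac14 .
\]
We show by induction on $|\mathcal T|$ that $z(\mathcal T)\ge z(\mathcal T')/2$ whenever $s\in\mathcal T$ and $\mathcal T'=\mathcal T\setminus\{s\}$. By a union bound, independence, and the induction hypothesis,
\begin{align*}
z(\mathcal T)&\ge z(\mathcal T')-\sum_{s'\in\mathcal T'}\Pr[I_s\cap I_{s'}\ne\emptyset]\,z(\mathcal T'\setminus\{s'\})\\
&\ge z(\mathcal T')\Bigl(1-2\cdot\frac14\Bigr).
\end{align*}
So $z(\mathcal S)>0$. There are therefore pairwise disjoint sets $J_s$ with $\Pr[I_s=J_s]>0$ for all $s$. Choose such sets so that $H=\bigcup_sJ_s$ is as large as possible.

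If a possible value of $I_s$ is disjoint from $H$, then it could replace $J_s$, so its size is at most $|J_s|$. Otherwise its size is at most $\alpha$. In both cases,
\[
|I_s|\le|J_s|+\alpha|I_s\cap H| .
\]
Taking expectations, summing over $s$, and using \eqref{eq:load}, we obtain
\[
\eta|D|\le|H|+\alpha\sum_{\ell\in H}\lambda_\ell\le\frac54|H| .
\]
Thus $|D|\le5\alpha|H|$.

\emph{Step 3: stability.} Admit $W=H\cup(\mathcal L\setminus D)$. Assign the cells of $J_s$ to $s$, and the other admitted cells to $V$. This assignment is harmonious.

Suppose that $\ell\in W$ prefers $s$ to its assignment. We claim that $\ell$ is willing for $s$ with probability one. If $\ell$ is assigned to $V$, this holds because $\theta_\ell=S$. If $\ell$ holds its $j$-th choice, then it is willing for that choice with positive probability. So $\theta_\ell>j-1$, and $\ell$ is certainly willing for every better channel.

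The scan that produced $J_s$ therefore found $\ell$ willing and did not take it. Hence $J_s$ contains a neighbor of $\ell$ that $s$ ranks higher, and $\ell$ is barred from $s$. This proves that $W$ is solvable.

Finally, $L-|W|\le|D|\le5\alpha|W|$, which gives the second bound. By \eqref{eq:load}, we also have $|D|\le S\alpha/\eta=4S\alpha^2$, which gives the third. Multiplying the first two bounds gives $\sigma^2\ge\alpha L/(5\alpha+1)\ge L/6$.
\end{proof}

\begin{remark}
\textnormal{By Theorem~\ref{thm:positive} and Corollary~\ref{cor:regimes}, for large $\alpha$ the fraction of cells that can be guaranteed in all networks of independence number at most $\alpha$ lies between $1/(5\alpha+1)$ and $\alpha^{-1/9}$. For maximum degree at most $\Delta$, with $\Delta$ large, it lies between $1/(\Delta+1)$ and $\Delta^{-1/9}$. The lower bound here comes from a greedy independent set.}
\end{remark}

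\section{Conclusion}

We studied how far the existence results for the SPP with preference ranking can be extended to general interference graphs by refusing admission to cells. For large $L$, the worst-case size of the largest solvable subnetwork lies between $\sqrt{L/6}$ and $L^{7/8}\log^4L$. Unlike in the roommates problem, no constant fraction can be guaranteed. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, efficient algorithms face essentially the same upper bound even on solvable networks.

Our bounds do not determine the exact exponent. We also do not know whether a stable polygamy on $L^c$ cells, for some constant $c>0$, can always be found in polynomial time.

\end{document}
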